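# Nearly Tight Bounds on the Number of Optimal Kemeny Aggregations for an Odd Number of Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many solutions the Kemeny aggregation problem can have. The input is a multi-set of $m$ total orders, the votes, on $n$ candidates. An optimal aggregation is a total order that has the fewest pairwise disagreements with the votes. If $m$ is even, all $n!$ total orders can be optimal. We prove that if $m\ge3$ is odd, there are at most $m^{O(n)}2^{O(n\log^*n)}$ optimal aggregations, and that they can all be listed within this time. To our knowledge, the best previous bound in terms of $n$ was about $n!/2^n$, even for three votes. For odd $m$ with $3\le m\le n$, we construct instances with $m^{\Omega(n)}$ optimal aggregations. In this range our exponent is therefore optimal up to a factor $O(\log^*n)$, and up to a constant factor when $m\ge2^{\log^*n}$. The upper bound extends to every $m\ge2$, to instances with $t$ tied pairs, and to aggregations within an additive $\Delta$ of the optimum, if the base $m$ is replaced by $m+(t+\Delta)/n$. We also construct tournaments with $(\log n)^{\Omega(n)}$ median orders, so the maximum number of median orders of a tournament is not single-exponential.

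## 1 Introduction

A committee that merges the rankings of its members needs a best compromise, and it also needs to know which other compromises are equally good. In Kemeny's model [19], we are given $m$ total orders, called votes, on $n$ candidates. The $\tau$-distance of two total orders counts the pairs on which they disagree, and an optimal aggregation minimizes the sum of its $\tau$-distances from the votes. We write $k_t$ for this minimum.

Finding one optimal aggregation is NP-hard [5]. Dwork et al. [17] proved hardness for four votes, and Peters [23] and Madarasi [20] recently proved it for three. Betzler et al. [7] gave fixed-parameter algorithms for similar votes. Simjour [24] improved them and introduced the parameter $k_t/m$. Karpinski and Schudy [18] then obtained the running time $O^*(2^{O(\sqrt{k_t/m})})$, where $O^*$ hides polynomial factors.

Less is known about the set of all optimal aggregations. Simjour [24] listed it in time $O^*(36^{k_t/m})$, and Nishimura and Simjour [22] lowered the base to $4$. Arrighi et al. [4] and De et al. [15] compute several solutions at a time. Since $k_t/m$ can be quadratic in $n$, the bound $4^{k_t/m}$ can exceed $n!$. For even $m$, the trivial bound $n!$ is attained by pairing each vote with its reverse. For odd $m$ there are no ties, and every optimal aggregation is a Hamiltonian path of the majority tournament. A theorem of Alon [1] then gives the bound $O(n^{3/2}n!/2^n)$.

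Charon and Hudry [11] studied the same question for median orders (Slater orders) of tournaments; see also their survey [12]. Their upper bound also counts Hamiltonian paths. All earlier lower bounds that we know of are single-exponential. Thus, both for tournaments and for three votes, the answer was only known to lie between $2^{\Omega(n)}$ and $n^{n-o(n)}$.

**Our results.** We show that for odd $m\ge3$ there are at most $m^{O(n)}2^{O(n\log^*n)}$ optimal aggregations, and that they can be listed within this time. More generally, let $m\ge2$ and suppose that $t$ pairs are tied. Then at most
$$\Big(m+\frac{t+\Delta}{n}\Big)^{O(n)}\,2^{O(n\log^*n)}$$
total orders have total $\tau$-distance at most $k_t+\Delta$. All hidden constants are absolute, and the votes need not be similar. For odd $m$ with $3\le m\le n$, we give a lower bound of $m^{\Omega(n)}$.

These bounds suggest that tournaments, where every majority has margin one, might have only single-exponentially many median orders. We show that they can have $(\log n)^{\Omega(n)}$. In particular, $m$ cannot be replaced in our upper bound by the largest margin plus one.

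Figure 1 compares the old and new bounds. Two gaps remain. We do not know whether the factor $\log^*n$ is needed, and we do not improve the upper bound for arbitrary tournaments.

| Instances | Our lower bound | Our upper bound | Previous lower bound | Previous upper bound |
|---|---|---|---|---|
| fixed odd $m\ge3$ | – | $2^{O(n\log^*n)}$ | $2^{\Omega(n)}$ | $n^{n-o(n)}$ [1] |
| odd $m$, $2^{\log^*n}\le m\le n$ | $m^{\Omega(n)}$ | $m^{O(n)}$ | $2^{\Omega(n)}$ | $n^{n-o(n)}$ [1] |
| tournaments | $(\log n)^{\Omega(n)}$ | – | $2^{\Omega(n)}$ | $n^{n-o(n)}$ [1, 11] |

*Figure 1: Bounds on the maximum number of optimal solutions for $n$ candidates.*

For the upper bound, we mix two good aggregations candidate by candidate. If they agree on a short summary, a random mixture is almost as good as they are. Certain crossing patterns between them would then yield a mixture that beats the optimum, so these patterns are rare, and this leaves few possibilities. The first step is in the spirit of mean-field approximations [6], with the dyadic quantile summaries familiar from range counting. The second uses the switching argument of [9] and a simple case of the homogeneous-set technique of [2]. The tournaments are built from a butterfly network and mutually unbiased bases.

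Section 2 sets up the notation and the cited results. Section 3 proves the bounds.

## 2 Preliminaries

Let $U$ be a set of $n\ge2$ candidates and $\mathcal I$ a multi-set of $m\ge2$ votes. Logarithms are to base two, and $\log^*n$ is the number of times that $\log$ must be applied to $n$ to reach a value at most one. We identify a total order $x$ with the bijection $v\mapsto x_v$ from $U$ to $[n]=\{1,\dots,n\}$ that gives the positions. We write $\tau(x,\mathcal I)$ for the total $\tau$-distance of $x$ from the votes and $OPT(\mathcal I)$ for the set of optimal aggregations.

**Definition 1.** The *margin* $w(u,v)$ is the number of votes that order $u$ before $v$, minus the number that order $v$ before $u$. A pair is *tied* if its margin is zero. We write $t(X)$ for the number of tied pairs in $X\subseteq U$, and $t=t(U)$. The *score* of an injective map $x:U\to\mathbb R$ is
$$F(x)=\sum_{(u,v):\,x_u<x_v}w(u,v).$$

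**Observation 1.** For every total order $x$, $\tau(x,\mathcal I)=\frac12\big(m\binom n2-F(x)\big)$. If $m$ is odd, then $t=0$.

For a tournament, we put $w(u,v)=1=-w(v,u)$ for each arc from $u$ to $v$. Its *median orders* are the total orders of maximum score.

**Observation 2.** Concatenating two instances with $m$ votes each, vote by vote, multiplies their numbers of optimal aggregations. The same holds for median orders if two tournaments are joined by all arcs from the first to the second.

We use three known results. The first is McGarvey's construction.

**Lemma 1.** [21] *Every antisymmetric function $w$ with odd values on pairs of distinct candidates is the margin function of $m$ votes, for every odd $m\ge1+\sum_{\{u,v\}}(|w(u,v)|+1)$.*

Indeed, start with any one vote. Two further votes can change one margin by two and leave the others unchanged, and a vote together with its reverse changes nothing.

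The next lemma is the bound of Claesson, Jelínek and Steingrímsson for layered patterns [13, Corollary 7]. It holds for every length by supermultiplicativity [3].

**Lemma 2.** [3, 13] *At most $(4k)^{2N}$ permutations of length $N$ have no subsequence that is order-isomorphic to $k,k-1,\dots,1,2k,2k-1,\dots,k+1$.*

The last result gives real mutually unbiased bases, after scaling; see also [8].

**Lemma 3.** [10] *If $\lambda\ge2$ is a power of two, then $\mathbb R^{\lambda^2}$ has $\lambda^2/2+1$ orthogonal bases in which every vector has squared length $\lambda$, and vectors from different bases have inner product $\pm1$.*

**Definition 2.** Let $T$ be a power of two. A *$T$-window* is a real interval $(iT-T,iT]$ with $i$ a positive integer, and a *window* is a $T$-window for some such $T$. The *$T$-outline* of a total order $x$ maps each $v$ to the $T$-window containing $x_v$. We put $\ell(T)=1+\log T$.

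## 3 Bounds on the number of aggregations

### 3.1 The parameter $m$

Fix $\Delta\ge0$, and let
$$\mathcal A=\{x:\tau(x,\mathcal I)\le k_t+\Delta\},\qquad M=m+(t+\Delta)/n.$$
If $F^*$ is the maximum score, then the members of $\mathcal A$ have score at least $F^*-2\Delta$.

Let $x$ and $y$ be total orders, and put $\bar y_v=y_v-\frac12$. The *chord* of $v$ is the interval with ends $x_v$ and $\bar y_v$. All $2n$ ends are distinct, and $\bar y_v$ lies in the same windows as $y_v$. Two chords *cross* if each contains exactly one end of the other. For $u\neq v$, define
$$\chi(u,v)=\tfrac12\big[\operatorname{sgn}(x_v-x_u)-\operatorname{sgn}(x_v-\bar y_u)-\operatorname{sgn}(\bar y_v-x_u)+\operatorname{sgn}(\bar y_v-\bar y_u)\big].\tag{1}$$
This is $\pm1$ if the two chords cross and $0$ otherwise. Both $\chi$ and $w$ are antisymmetric, so $J(u,v)=w(u,v)\chi(u,v)$ is symmetric.

For $s\in\{\pm1\}^U$, let the mixture $z^s$ put $v$ at $x_v$ if $s_v=1$, and at $\bar y_v$ otherwise. Expanding each comparison as a polynomial in $s_u$ and $s_v$ gives
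$$F(z^s)=c+\sum_vc_vs_v+\frac12\sum_{\{u,v\}}J(u,v)s_us_v\tag{2}$$
for some constants $c$ and $c_v$.

**Definition 3.** The *gain* of $X\subseteq U$, with respect to $x$ and $y$, is
$$gain(X)=t(X)+\max_s\sum_{\{u,v\}\subseteq X}J(u,v)s_us_v.$$

Giving random signs to additional candidates shows that the maximum is nonnegative and monotone in $X$. The following lemma limits the total gain, and the rest of the argument rests on it.

**Lemma 4.** *Let $\ell=\ell(T)$ and $K=4M^2\ell^3$. The members of $\mathcal A$ with a given $T$-outline can be divided into at most $2^n$ classes with the following property. If $x$ and $y$ are in the same class and $X_1,X_2,\dots$ are disjoint sets of candidates, then $\sum_igain(X_i)\le Kn$.*

*Proof.* Let $W$ be the set of candidates in one $T$-window. For each vote $\pi$, number $W$ from $1$ to $|W|$ in the order $\pi$. A *block* of $\pi$ consists of the members of $W$ whose numbers lie in one window of length at most $T$. Counting the $\ell$ lengths separately, each candidate is in $\ell$ blocks of each vote. The members of $W$ that precede a given $v\in W$ in $\pi$ form a disjoint union of at most $\ell$ blocks.

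Let $b=m\ell^2$. The *record* of $x$ lists, for each block $D$, the $b$-th, $2b$-th, $3b$-th, … smallest positions that $x$ gives to $D$. It has at most $m\ell n/b=n/\ell$ entries, each with at most $T\le2^\ell$ possible values. We group the orders by record, which gives at most $2^n$ classes.

Let $x$ and $y$ have the same record. For every block $D$ and real $a$, the numbers of $u\in D$ with $x_u<a$ and with $y_u<a$ differ by at most $b-1$. Replacing $y$ by $\bar y$ changes the second number by at most one. Hence
$$G_D(a)=\sum_{u\in D}\big(\operatorname{sgn}(a-x_u)-\operatorname{sgn}(a-\bar y_u)\big)$$
has absolute value at most $2b$ whenever $a$ is not an end of a chord of $D$. For $v\notin D$, it follows that
$$\Big|\sum_{u\in D}\chi(u,v)\Big|=\tfrac12|G_D(x_v)-G_D(\bar y_v)|\le2b.$$
Chords in different $T$-windows do not cross. Therefore
$$\sum_{\{u,v\}}J(u,v)=\sum_{\pi\in\mathcal I}\sum_v\sum_{u<_\pi v}\chi(u,v)\le mn\ell\cdot2b=2m^2\ell^3n.$$
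By (2), the average of $F(x)$ and $F(y)$ is $c+\frac12\sum J(u,v)$. So $c\ge F^*-2\Delta-m^2\ell^3n$.

Now take a maximizing sign vector on each $X_i$, and multiply these vectors by independent random signs. Give independent random signs to all other candidates. By (2), the expected score of the mixture is $c+\frac12\sum_i(gain(X_i)-t(X_i))$, and it is at most $F^*$. Thus
$$\sum_igain(X_i)\le2m^2\ell^3n+4\Delta+t\le Kn.\qquad\square$$

We next describe two patterns that have a large gain, whatever the votes are.

**Definition 4.** A *$k$-grid* is a disjoint union $A\cup B$ with $|A|=|B|=k$ such that no two chords of $A$ cross, no two chords of $B$ cross, and every chord of $A$ crosses every chord of $B$.

A *$k$-alternation* is a set of candidates $a_1,b_1,\dots,a_k,b_k$ that appear in this order in $x$, for which there are pairwise disjoint intervals $H,H_A,H_B$ with $x_{a_i},x_{b_i}\in H$, $\bar y_{a_i}\in H_A$ and $\bar y_{b_i}\in H_B$ for all $i$.

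**Lemma 5.** *A $k$-grid has gain at least $k^{3/2}/2$.*

*Proof.* Give $A$ random signs. For $v\in B$, put $S_v=\sum_{u\in A}J(u,v)s_u$ and choose $s_v$ with $s_vS_v=|S_v|$. Let $k_v$ be the number of members of $A$ that are not tied with $v$. Then $\mathbb ES_v^2\ge k_v$ and $\mathbb ES_v^4\le3(\mathbb ES_v^2)^2$. Hölder's inequality gives $\mathbb E|S_v|\ge\sqrt{k_v/3}\ge k_v/(2\sqrt k)$. With $t'=t(A\cup B)$, the gain is at least $t'+(k^2-t')/(2\sqrt k)\ge k^{3/2}/2$. $\square$

The proof of the next lemma is in the appendix.

**Lemma 6.** *Let $R=2^{32m(2m+1)^3(4m+3)}$. If $k\ge R$ is a power of two, then a $k$-alternation has gain at least $k^2/R^2$.*

We use alternations to refine an outline from length $T$ to a length polylogarithmic in $T$, at a cost of $O(n)$ bits.

**Lemma 7.** *Let $\ell=\ell(T)$. There is a power of two $T'\le256R^2M^2\ell^7$ such that the members of $\mathcal A$ with any given $T$-outline have at most $24^n$ different $T'$-outlines.*

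*Proof.* Let $K$ be as in Lemma 4. Let $k$ be the least power of two with $k\ge2R^2K\ell$, and $T'$ the least power of two with $T'\ge8k\ell^3$. Then $T'$ satisfies the stated bound. We may assume that $T'<\min\{T,n\}$, since otherwise there is only one $T'$-outline. In particular, $\ell\ge2$.

Fix one of the classes of Lemma 4 and a member $x$ of it. We encode the $T'$-outline of an arbitrary member $y$ of the class.

Take a maximal family of disjoint $k$-alternations, and call their candidates *exceptional*. By Lemmas 4 and 6, there are at most $2k\cdot KnR^2/k^2\le n/\ell$ exceptional candidates. The other candidates contain no $k$-alternation. Call such a candidate $v$ a *mover* if $x_v$ and $y_v$ lie in different $T'$-windows. We specify the exceptional candidates and the movers, in at most $3^n$ ways. We also specify the positions in $y$ of the exceptional candidates, in at most $T^{n/\ell}\le2^n$ ways.

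The *level* of a mover $v$ is the length of the smallest window that contains $x_v$ and $y_v$. There are fewer than $\ell$ levels. One half of this window, the *source half*, contains $x_v$. The other, the *target half*, contains $y_v$. Both halves are determined by $x_v$ and the level.

We encode the movers by words, in which a *run* is a maximal stretch of equal letters. Suppose that the letters of a word are attached to known positions in one $T$-window and come from an alphabet of size at most $\ell$. If the word has at most $\rho$ runs, then $2\ell\rho$ bits describe it: we give the first position and the letter of each run.

*Levels.* Let $Z$ be a $T'$-window. Read the levels of the movers with $x_v\in Z$ in the order $x$. The target halves of two different levels are disjoint from each other and from $Z$. So no two letters form an alternating subsequence of length $2k$. Consequently, the word changes between two given letters fewer than $2k$ times, and it has at most $k\ell^2$ runs. It takes at most $2k\ell^3$ bits.

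*Targets.* For a $T'$-window $Z$ and a level, consider the movers of that level whose target half contains $Z$. They all have the same source half. Read them in the order $x$, and write down whether $y_v\le\max Z$. An alternating subsequence of length $2k$ would be a $k$-alternation, with $H$ the source half and $H_A,H_B$ the two parts of the target half. So the word has fewer than $2k$ runs. The words of all levels take at most $4k\ell^2$ bits for each $Z$.

These words determine the $T'$-window of $y_v$ for every mover $v$. At most $2n/T'$ windows $Z$ meet $[n]$, so the words take at most $(2n/T')\cdot4k\ell^3\le n$ bits in total. Including the choice of the class, there are at most $2^n\cdot3^n\cdot2^n\cdot2^n=24^n$ encodings. $\square$

The constant $R$ is exponential in a power of $m$. The next lemma depends only on the logarithm of the window length, which is what makes the final base polynomial in $m$.

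**Lemma 8.** *At most $(M\ell(T))^{O(n)}$ members of $\mathcal A$ have any given $T$-outline.*

*Proof.* Let $\ell$ and $K$ be as in Lemma 4, and let $k=\lceil(4K\ell)^2\rceil$. Fix a class and a member $x$ of it. We encode an arbitrary member $y$ of the class.

Take a maximal family of disjoint $k$-grids, and call their candidates exceptional. By Lemmas 4 and 5, there are at most $4Kn/\sqrt k\le n/\ell$ of them. We specify them and their positions in $y$, in at most $4^n$ ways.

The level of any other candidate $v$ is again the length of the smallest window containing $x_v$ and $y_v$. Level one means that $y_v=x_v$. We write down the level of $v$ twice, once at $v$ and once at the position $y_v$. There are at most $\ell^{2n}$ possibilities.

For each window of length at least two and each ordering $(H,H')$ of its halves, we now know the set $S$ of non-exceptional candidates with $x_v\in H$ and $y_v\in H'$. We also know the set of positions of $S$ in $y$. Two chords of $S$ cross exactly when $x$ and $y$ order their candidates in the same way. Since $S$ contains no $k$-grid, the order of $S$ in $y$, relative to its order in $x$, avoids the pattern of Lemma 2. The sets $S$ are disjoint, so there are at most $(4k)^{2n}$ choices for all these orders together.

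Including the choice of the class, the count is at most $8^n\ell^{2n}(4k)^{2n}=(M\ell)^{O(n)}$. $\square$

**Theorem 1.** *For $m\ge2$ votes with $t$ tied pairs, at most $(m+(t+\Delta)/n)^{O(n)}2^{O(n\log^*n)}$ total orders have total $\tau$-distance at most $k_t+\Delta$. In particular, for odd $m\ge3$,*
$$|OPT(\mathcal I)|\le m^{O(n)}2^{O(n\log^*n)}.$$

*Proof.* Start with the least power of two $T\ge n$, for which there is only one outline. Let $\Lambda=18+4\log(RM)$. Then $\Lambda>2^{10}$ and $\Lambda=O(m^5+\log M)$. In Lemma 7,
$$\ell(T')\le\Lambda/2+7\log\ell(T)\le\max\{\Lambda,\,14\log\ell(T)\}.$$
After $O(\log^*n)$ applications of that lemma, we reach a length $T$ with $\ell(T)\le\Lambda$. For this length, the members of $\mathcal A$ have $2^{O(n\log^*n)}$ outlines. By Lemma 8, each outline belongs to at most $(M\Lambda)^{O(n)}=M^{O(n)}$ members. $\square$

Both $t/n$ and $\Delta/n$ are needed in the base. Cut a total order $x$ into consecutive groups of size $b$, and consider the $(b!)^{\lfloor n/b\rfloor}$ orders that permute each full group. They are all optimal for the two votes $x$ and $x$ with every group reversed, which have $t\le nb/2$. They are all within $\Delta=nb/2$ of the optimum for two copies of $x$ and one copy of its reverse, which have $t=0$.

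#### 3.1.1 Listing the aggregations

Theorem 1 bounds the running time of the usual dynamic program with backtracking (compare [15]). Let $w(v,S)=\sum_{u\in S}w(v,u)$. The maximum score $f(S)$ of an order of $S\subseteq U$ satisfies $f(\emptyset)=0$ and
$$f(S)=\max_{v\in S}\big(w(v,S-v)+f(S-v)\big).$$
We tabulate $f$ and call Algorithm 1 with $S=U$, an empty list $\sigma$, and $slack=2\Delta$.

```
Algorithm 1: ListAggregations
Require: S, σ, slack
1  if S = ∅ then output σ;
2  foreach v ∈ S do
3      loss ← f(S) − w(v, S−v) − f(S−v);
4      if loss ≤ slack then ListAggregations(S−v, σv, slack − loss);
5  end
```

**Theorem 2.** *The total orders counted in Theorem 1 can be listed in time $(m+(t+\Delta)/n)^{O(n)}2^{O(n\log^*n)}$.*

*Proof.* The losses along a complete order $\sigma$ are nonnegative and sum to $F^*-F(\sigma)$. So the output is exactly $\mathcal A$. In every call with $S\neq\emptyset$, some $v$ has loss zero, and hence every call leads to an output. The running time is $O^*(2^n+|\mathcal A|)$. $\square$

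### 3.2 A lower bound for odd $m$

Margins of order $n^2$ can hold candidates together in pairs, and two such pairs can be tied with each other although no two candidates are.

**Theorem 3.** *For every $n\ge3$ and odd $m\ge3$, some instance has $\min\{m,n\}^{\Omega(n)}$ optimal aggregations.*

*Proof.* Take candidates $a_i,b_i$ for $i\in[r]$, and let $Q=2r^2+1$. Define
$$w(a_i,b_i)=Q,\qquad w(b_i,a_j)=1\ \ (i\neq j),\qquad w(a_i,a_j)=-w(b_i,b_j)=1\ \ (i<j).$$
By Lemma 1, these margins can be realized for every odd $m\ge7r^3$.

If some $b_i$ precedes $a_i$, the score is at most $(r-2)Q+2r(r-1)<rQ$. Otherwise, consider the four pairs between $\{a_i,b_i\}$ and $\{a_j,b_j\}$. If one of these two sets lies entirely before the other, the four pairs contribute zero. If not, both $a$'s precede both $b$'s, and they contribute at most $-2+2=0$. So the maximum score is $rQ$, and the $r!$ orders that put each $b_i$ directly after $a_i$ attain it.

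Let $r=\min\{\lfloor(m/7)^{1/3}\rfloor,\lfloor n/2\rfloor\}$. When $\min\{m,n\}$ exceeds a suitable constant, Observation 2 gives $(r!)^{\lfloor n/(2r)\rfloor}=\min\{m,n\}^{\Omega(n)}$ optimal aggregations. In the remaining cases, we concatenate copies of the three cyclic votes on three candidates, padded with pairs of opposite votes. This gives $3^{\lfloor n/3\rfloor}$ optimal aggregations. $\square$

**Corollary 1.** *For odd $m\ge3$ with $2^{\log^*n}\le m\le n$, the maximum number of optimal aggregations is $m^{\Theta(n)}$.*

### 3.3 Tournaments

In a tournament, there are no large margins to hold vertices together. We obtain a similar effect from many margins of size one. The vertices pass through a network of two-way switches. At each level of the network, the score contains a negative square that penalizes any switch whose two vertices leave on the same side. The square still vanishes for exponentially many settings of the switches.

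We first need a way to restrict the positions of the vertices. Let $G$ be a tournament on $V$, let $N$ be even, and give each $v\in V$ a nonempty set $A_v\subseteq\{0,2,\dots,N\}$ of *allowed slots*. A *placement* $x$ chooses $x_v\in A_v$ for each $v$, and several vertices may share a slot. Its score $F(x)$ is the maximum score of an order of $V$ in which $x_u<x_v$ implies that $u$ precedes $v$. The following lemma is proved in the appendix.

**Lemma 9.** *Let $E$ be a number such that every placement $x$ has an injective map $z:V\to\mathbb Z$ with*
$$F(x)+46\sum_v|x_v-z_v|\le E.$$
*Then some tournament on $|V|+50N$ vertices has at least as many median orders as there are placements of score $E$.*

**The tournaments $G_j$.** Let $n_0=2^{14}$, and for $j\ge1$ let
$$\lambda_j=n_{j-1}^3,\qquad q_j=\lambda_j^2/2,\qquad n_j=2q_jn_{j-1}=n_{j-1}^7.$$
We define a tournament $G_j$ on $n_j$ vertices, with margins $w_j$. The tournament $G_0$ is transitive on $[n_0]$, with arcs from smaller to larger numbers.

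The vertices of $G_j$ are the triples $(p,e,g)$, where $p\in[q_j]$ is the *class*, $e$ is a vertex of $G_{j-1}$, and $g\in\{\pm1\}$. The two vertices $(p,e,\pm1)$ form the *switch* $(p,e)$. Apply Lemma 3 with $\lambda=\lambda_j$. For each $p$, choose distinct vectors $a_{p,e}$ from the $p$-th basis, one for each $e$, and put $c(p,e,g)=g\,a_{p,e}$. For $u=(p,e,g)$ and $v=(p',e',g')$, set
$$w_j(u,v)=\begin{cases}-\langle c(u),c(v)\rangle&\text{if }p<p',\\ w_{j-1}(e,e')&\text{if }p=p'\text{ and }e\neq e',\\ g'&\text{if }p=p',\ e=e'\text{ and }g\ne g',\end{cases}$$
and extend $w_j$ antisymmetrically. All these margins are $\pm1$.

Consider the sums $\sum y_{p,e}a_{p,e}$ with $y_{p,e}\in\{\pm1\}$. Such a sum is determined by its inner products with the unused basis of Lemma 3. Each of these inner products is a sum of $n_j/2$ signs. So there are at most $n_j^{\lambda_j^2}\le2^{n_j/4}$ different sums, where we used $28\log n_{j-1}\le n_{j-1}$. We fix a sum $\mu_j$ that is attained by at least $2^{n_j/4}$ sign vectors.

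For a vertex $v$ of $G_j$, let $h(v)$ be the sum of $w_j(u,v)$ over the other vertices $u$ of its class. This number is odd, and $|h(v)|<2n_{j-1}$. Put
$$\theta_j(v)=\langle\mu_j,c(v)\rangle-\frac{h(v)+1}{2}.$$
This is an integer, and $|\theta_j(v)|\le\lambda_j+n_j/2+n_{j-1}\le n_j$.

**Routings.** Fix $L\ge1$. By repeatedly taking middle components, a vertex $v$ of $G_L$ determines a vertex of $G_j$ for each $j\le L$, called its *$j$-label*. We write $p_j(v)$ for the class of this label and $\theta_j(v)$ for its $\theta_j$-value. Then
$$\sum_{i=1}^j|\theta_i(v)|\le2n_j.\tag{3}$$

Take a row of $n_L$ *cells*, and call it the *$L$-region*. For $j\ge1$, each $j$-region has $n_j$ cells and is divided into $2q_j$ consecutive $(j-1)$-regions. From left to right, these are named
$$(-1,1),\dots,(-1,q_j),(+1,1),\dots,(+1,q_j).$$
A *route* of $v$ is a choice of sides $s_L(v),\dots,s_1(v)\in\{\pm1\}$. From its $j$-region, $v$ enters the subregion $(s_j(v),p_j(v))$. In its $0$-region, it takes the cell numbered by its $0$-label. A *routing* chooses a route for every vertex.

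Vertices in the same $j$-region have the same classes above level $j$. So if their $j$-labels differ, their margin in $G_L$ equals the margin of these labels in $G_j$.

Fix a routing, and any order of the vertices that is consistent with the order of their cells. The *value* of a $j$-region is the score of the pairs of vertices inside it, plus the *bonus* $\sum_{i\le j}s_i(v)\theta_i(v)$ of each vertex $v$ inside it. A $j$-region is *regular* if it contains exactly one vertex with each $j$-label. The whole row is always regular. A region $B$ is *broken* if it is not regular but all larger regions containing it are regular. We write $|B|$ for its number of cells.

Let $E_0=\binom{n_0}{2}$ and $E_j=2q_jE_{j-1}+\lambda_jn_j/2+\|\mu_j\|^2$.

**Lemma 10.** *A broken region $B$ contains at most $2|B|$ vertices. The value of the row is at most $E_L-\sum_{B\text{ broken}}|B|^3/4$. At least $2^{Ln_L/4}$ routings give the row the value $E_L$.*

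*Proof.* A regular $0$-region has value $E_0$. Now consider a regular $j$-region with $j\ge1$. Identify its vertices with their $j$-labels, and write $s_v=s_j(v)$. Put
$$y_{p,e}=\tfrac12\big(s_{(p,e,1)}-s_{(p,e,-1)}\big),\qquad X_p=\sum_ey_{p,e}a_{p,e},\qquad X=\sum_pX_p.$$
Call a switch *faulty* if $y_{p,e}=0$, and let $f$ be the number of faulty switches. The value of the region is the sum of the values of its subregions and three further terms.

*Pairs from different classes.* If $u$ has a smaller class than $v$, then $u$ precedes $v$ unless $s_u=1$ and $s_v=-1$. So the pair contributes
$$-\langle c(u),c(v)\rangle\cdot\tfrac12(1+s_us_v+s_v-s_u).$$
Over class $p$, the sum of $c(u)$ is $0$ and the sum of $s_uc(u)$ is $2X_p$. The total contribution is therefore
$$-2\sum_{p<p'}\langle X_p,X_{p'}\rangle=-\|X\|^2+\sum_p\|X_p\|^2=-\|X\|^2+\lambda_j(n_j/2-f).$$

*Pairs from the same class on different sides.* These contribute the sum of $w_j(u,v)(s_v-s_u)/2$ over all pairs within a class, which is $\frac12\sum_vs_vh(v)$.

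*Bonuses of level $j$.* These contribute $2\langle\mu_j,X\rangle-\frac12\sum_vs_v(h(v)+1)$.

The three terms add up to
$$\lambda_jn_j/2+\|\mu_j\|^2-\|X-\mu_j\|^2-\lambda_jf-\tfrac12\sum_vs_v.\tag{4}$$
Only faulty switches contribute to the last sum, so $|\frac12\sum_vs_v|\le f$.

The subregion $(s,p)$ is regular if class $p$ has no faulty switch. Hence at most $2f$ subregions are not regular. Each of them receives vertices from only one class, so it contains at most $2n_{j-1}$ vertices. This proves the first claim. By (3), such a subregion has value at most
$$2n_{j-1}^2+4n_{j-1}^2\le E_{j-1}+6n_{j-1}^2.$$
Each faulty switch costs at least $\lambda_j-1$ in (4), and
$$(\lambda_j-1)/2-6n_{j-1}^2\ge n_{j-1}^3/4.$$
The second claim follows by induction on $j$.

For the last claim, work down from level $L$. In every $j$-region, choose a sign vector $y$ with $X=\mu_j$ and no faulty switch. All regions are then regular, and (4) shows that the row has value $E_L$. There are $n_L/n_j$ regions of level $j$, with at least $2^{n_j/4}$ choices each. $\square$

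**Theorem 4.** *For all sufficiently large $n$, some tournament on $n$ vertices has $(\log n)^{\Omega(n)}$ median orders.*

*Proof.* We first realize the bonuses by arcs. Number the cells from $0$, and give cell $i$ the slots $40i,\dots,40i+39$. For each slot congruent to $2$ modulo $4$, add a vertex, called an *anchor*, that is allowed only in this slot. The anchors form a transitive tournament in the order of their slots.

Let $v$ be a vertex of $G_L$, and let $s$ be a route of $v$ that ends in cell $i$. Put $\psi(s)=\sum_{j:\,s_j=1}\theta_j(v)$. The slots $40i$ and $40i+4$ have $10i$ and $10i+1$ anchors to their left. We allow for $v$ the one for which this number has the parity of $\psi(s)$. Placements now correspond bijectively to routings.

Suppose that two routes of $v$ differ at level $j$ and at no higher level. Their cell numbers differ by more than $n_j/2-n_{j-1}\ge n_j/4$, so at least $2n_j$ anchors lie between their slots. By (3), their $\psi$-values differ by at most $2n_j$. This difference has the same parity as the number of anchors between the slots. We can therefore orient the arcs between $v$ and the anchors so that, between any two consecutive allowed slots of $v$, the margins $w(\text{anchor},v)$ sum to the increase of $\psi$.

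With this orientation, the pairs of $v$ with the anchors score $2\psi(s)$ plus a constant. This is the bonus of $v$ plus a constant. So there is a constant $C$ such that Lemma 10 gives
$$F(x)\le C+E_L-\sum_{B\text{ broken}}|B|^3/4$$
for every placement $x$, and at least $2^{Ln_L/4}$ placements have score $C+E_L$.

Given $x$, we define the map $z$ for Lemma 9. The anchors keep their slots. So do the vertices of $G_L$ outside the broken regions, which lie in distinct cells. The broken regions are disjoint. In each broken region $B$, we move its at most $2|B|$ vertices of $G_L$ to distinct slots of $B$ that are divisible by $4$. The total displacement in $B$ is at most $80|B|^2$. Since $|B|\ge2^{14}$, we have $46\cdot80|B|^2\le|B|^3/4$.

Lemma 9 thus applies with $E=C+E_L$, $|V|=11n_L$ and $N=40n_L$. It gives a tournament on $2011n_L$ vertices with at least $2^{Ln_L/4}$ median orders.

Given $n$, take the largest $L$ with $2011n_L\le n$. Since $n_L=2^{14\cdot7^L}$, we have $L=\Omega(\log\log n)$. Join $\lfloor n/(2011n_L)\rfloor$ copies and the leftover single vertices as in Observation 2. The result has $2^{\Omega(Ln)}=(\log n)^{\Omega(n)}$ median orders. $\square$

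Lemma 1 turns these tournaments into instances of Kemeny aggregation.

**Corollary 2.** *For all sufficiently large $n$, there is an instance with $O(n^2)$ votes in which every margin is $\pm1$ and there are $(\log n)^{\Omega(n)}$ optimal aggregations.*

## Appendix

*Proof of Lemma 6.* Let $i<j$. For $u=a_i$ and $v=b_j$, the last three terms in the bracket of (1) depend only on the order of the three intervals, and they sum to a fixed $\varepsilon\in\{\pm1\}$. Thus
$$\chi(a_i,b_j)=(\varepsilon+1)/2,\qquad\chi(a_j,b_i)=(\varepsilon-1)/2.$$
So for all $i<j$, one fixed kind of mixed pair crosses and the other does not. The rest of the proof treats the two letters symmetrically. We may therefore assume that $\{a_i,b_j\}$ crosses and $\{b_i,a_j\}$ does not.

The triple $\big(J(a_i,a_j),J(b_i,b_j),J(a_i,b_j)\big)$ has at most $(2m+1)^3$ possible values. It is determined by $4m+2$ comparisons. Each vote compares $a_i$ and $b_i$ with $a_j$ and $b_j$, and $y$ compares $a_i$ with $a_j$ and $b_i$ with $b_j$.

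Each comparison asks whether $\phi(i)<\phi'(j)$ for two injective functions $\phi$ and $\phi'$, and equality never occurs. Let $P$ and $Q$ be index sets of the same even size, with $P$ entirely before $Q$. We can pass to halves of $P$ and $Q$ between which a given comparison is constant. To do so, raise a threshold until one of $\phi(P)$ and $\phi'(Q)$ has half of its values below it. The other set then has at least half of its values above it.

Let $r=32m$ and $Q_0=[k]$. In round $d$, split $Q_{d-1}$ into its lower and upper halves, and apply the halving step for each of the $4m+2$ comparisons. This gives sets $P_d$ and $Q_d$ of size $|Q_{d-1}|/2^{4m+3}$, with $P_d$ before $Q_d$, such that the triple is constant on $P_d\times Q_d$. After $r(2m+1)^3$ rounds, all sets still have size at least $z=k/R$, and some $r$ rounds have the same triple $(\alpha,\beta,\gamma)$.

Keep the sets $P_d$ of these rounds, trim them to size $z$, and rename them $P_1,\dots,P_r$ in order. For $i\in P_d$ and $j\in P_{d'}$ with $d<d'$, we have
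$$J(a_i,a_j)=\alpha,\qquad J(b_i,b_j)=\beta,\qquad J(a_i,b_j)=\gamma,\qquad J(b_i,a_j)=0.$$
If $\gamma=0$, the crossing pairs $\{a_i,b_j\}$ are tied, and the gain is at least $z^2$.

Otherwise, let $\sigma_d$ take the signs $+,+,-,-$ on the four quarters of $[r]$, and let $\sigma'_d$ take the signs $-,+,+,-$. Then
$$\sum_{d<d'}\sigma_d\sigma_{d'}=\sum_{d<d'}\sigma'_d\sigma'_{d'}=-\frac r2,\qquad\sum_{d<d'}\sigma_d\sigma'_{d'}=\frac{r^2}8.$$
For $i\in P_d$, give $a_i$ the sign $\sigma_d$ and $b_i$ the sign $\operatorname{sgn}(\gamma)\sigma'_d$. The $\gamma$-terms contribute at least $z^2r^2/8$. The $\alpha$- and $\beta$-terms together contribute at least $-mrz^2$. The pairs whose indices lie in the same $P_d$ contribute at least $-2mrz^2$ in total. By monotonicity, the gain is at least
$$z^2(r^2/8-3mr)=32m^2z^2\ge k^2/R^2.\qquad\square$$

*Proof of Lemma 9.* Add groups $B_1,\dots,B_N$ of $50$ new vertices each. The new vertices form a transitive tournament, with the groups in this order.

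Let $d_v(i)$ be the distance from the integer $i$ to $A_v$. Since $A_v$ consists of even numbers, $d_v(i-1)-d_v(i)=\pm1$. We use this number as the margin $w(b,v)$ for every $b\in B_i$. If the groups are in their natural order and $v$ is preceded by exactly $i$ of them, then the pairs of $v$ with the new vertices score a constant minus $100\,d_v(i)$.

Hence there is a constant $C$ such that every placement $x$ yields an order of score $C+F(x)$, by putting each $v$ between $B_{x_v}$ and $B_{x_v+1}$. Different placements yield different orders. It remains to prove that no order scores more than $C+E$.

As in [14], we may assume that each group is consecutive and in its transitive order. Indeed, the members of a group have the same margins against all other vertices. Moving them all to the place of the member that scores best against the other vertices does not lower the score, and it does not split any group that is already consecutive.

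Consider such an order. Let $\rho(i)$ be the rank of $B_i$ among the groups, and put $\delta_i=|\rho(i)-i|$. Let $\kappa_v$ be the number of groups before $v$. Let $x_v$ be a point of $A_v$ nearest to $\kappa_v$, and let $z$ be the map given for the placement $x$. Put
$$D_v=|\kappa_v-z_v|\le d_v(\kappa_v)+|x_v-z_v|.$$
We bound the three kinds of pairs separately.

*Pairs of new vertices.* The permutation $\rho$ has at least $\frac12\sum_i\delta_i$ inversions [16], and each costs $2\cdot50^2$. Compared with the natural order, the loss is at least $2500\sum_i\delta_i$.

*Mixed pairs.* Call $(v,i)$ *misplaced* if exactly one of $i\le\kappa_v$ and $\rho(i)\le\kappa_v$ holds. The mixed pairs score at most their constant, minus $100\sum_vd_v(\kappa_v)$, plus $100$ for each misplaced pair.

A misplaced pair has $\delta_i\ge1$ and $|\rho(i)-\kappa_v|\le\delta_i$. For a given $v$, the misplaced pairs with $\delta_i\le D_v/10$ exist only if $D_v\ge10$, and there are at most $D_v/5+1\le0.3D_v$ of them. Every other misplaced pair has $|z_v-\rho(i)|\le11\delta_i$. Since $z$ is injective, there are at most $23\delta_i$ such pairs for a given $i$. So the misplaced pairs add at most $30\sum_vD_v+2300\sum_i\delta_i$.

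*Pairs within $V$.* Suppose that an order of $V$ is consistent with a map $y:V\to\mathbb Z$. If it disagrees with $z$ on $\{u,v\}$, then
$$|z_u-z_v|\le2\max\{|y_u-z_u|,|y_v-z_v|\}.$$
Charging the pair to the vertex that attains the maximum shows that there are at most $4\sum_v|y_v-z_v|$ disagreements. Each changes the score by two. We apply this with $y=\kappa$ and then with $y=x$. It follows that the pairs within $V$ score at most
$$F(x)+8\sum_vD_v+8\sum_v|x_v-z_v|.$$

Adding the three bounds, the score of the order is at most
$$C+F(x)-100\sum_vd_v(\kappa_v)+38\sum_vD_v+8\sum_v|x_v-z_v|\le C+F(x)+46\sum_v|x_v-z_v|\le C+E.\qquad\square$$
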